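# Exact Sparse Recovery in Dense Impulsive Noise via ℓ_p-ℓ_1 Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how few noise-free measurements ℓ_p-ℓ_1 optimization, $0<p\le1$, needs to recover an $s$-sparse signal exactly. The $m\times n$ sensing matrix is Gaussian. Each measurement is independently clean with probability $\eta$, and otherwise carries noise with a symmetric, unimodal, Lipschitz density. With $\kappa=s\log n/m$, we determine the threshold for $\eta$ up to constant factors. For the constrained formulation with the true noise level, it is $\kappa^{3/4-|p-1/2|/2}$, with an extra logarithmic factor at $p=1/2$. The best exponent is therefore $p=1/2$. For signals on the scale of the noise, the penalized formulation has the same threshold when $p>1/2$, is within a logarithmic factor of it when $p=1/2$, and is polynomially worse when $p<1/2$. If the noise density has finite Fisher information, no loss function of the residual, combined with the ℓ_1-norm, has a threshold of smaller order than $\kappa^{3/4}$. These converse results assume $n\ge m^{1+\beta}$ for a fixed $\beta>0$ and a signal with spread-out entries. Finally, a polynomial-time algorithm that knows $s$, $\eta$ and the noise density succeeds for $\eta\gtrsim(\kappa\log m)^{3/4}$, whereas the ℓ_1 loss requires $\eta\gtrsim\kappa^{1/2}$.**

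***Index Terms*—Compressive sensing, dense error correction, impulsive noise, ℓ_p-norm data-fitting, phase transition.**

## I. Introduction

Compressive sensing (CS) recovers a sparse vector $\mathbf x\in\mathbb R^n$ from measurements

$$\mathbf y=\mathbf A\mathbf x+\mathbf e,\qquad \mathbf A\in\mathbb R^{m\times n}. \tag{1}$$

For impulsive noise $\mathbf e$, Wen, Liu, Liu, Qiu and Yu [1] proposed the penalized formulation

$$\underset{\mathbf z}{\text{minimize}}\ \frac1\mu\|\mathbf A\mathbf z-\mathbf y\|_p^p+\|\mathbf z\|_1 \tag{2}$$

and developed an alternating direction method for it. Their error bound concerns the constrained formulation

$$\underset{\mathbf z}{\text{minimize}}\ \|\mathbf z\|_1\quad\text{subject to}\quad\|\mathbf A\mathbf z-\mathbf y\|_p\le\epsilon. \tag{3}$$

The bound follows from the restricted isometry property (RIP) [2] and is proportional to $\epsilon$. On the basis of simulations, they recommend $p\in[0,0.8]$.

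When $p\le1$, the loss has a cusp or corner at zero. Clean measurements can then force exact recovery even if most measurements are corrupted, which a bound proportional to $\epsilon$ cannot show. We ask how many clean measurements are needed, which $p$ needs the fewest, and whether (2) needs more than (3).

For adversarial errors, the tolerable fraction of outliers rises from $0.239$ to $1/2$ as $p$ decreases from $1$ to $0$ [3], [4]. For random errors, ℓ_1 fitting corrects a fraction approaching one [5], [6]. The known guarantees for ℓ_1 and Huber fitting require a clean fraction of order at least $(s\log n/m)^{1/2}$ [6], [7]. The available result for $p<1$ in this dense regime is negative: with fixed error support and signs but arbitrary magnitudes, the tolerable fraction is only $2/3$ [3].

The square-root barrier has been passed in problems without sparsity. In scalar location estimation with unknown unequal variances, about $m^{1/4}$ accurate samples suffice [8]. Compton and Schramm [9] study non-sparse regression with a hidden subset of noise-free labels. They give a polynomial-time estimator at about $n^{3/4}m^{1/4}$ such labels, together with a statistical query lower bound. The exponent $3/4$ is thus not new in itself. It is also known that $p=1/2$ separates two asymptotic regimes of ℓ_p regression in fixed dimension [10]. These works do not determine when (2) or (3) recovers a sparse signal exactly.

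### A. Contributions

All results concern Gaussian $\mathbf A$ and the noise model of Section II. The converse results also require $n\ge m^{1+\beta}$ and a flat signal, as defined there.

First, we find the exact-recovery threshold of (3), up to constant factors, for every $p\in(0,1]$. Every $p<1$ improves on the order required by $p=1$. The gain is symmetric about $p=1/2$ and largest there.

Second, we find the threshold of (2) under the best choice of $\mu$. For $p<1/2$ it is polynomially larger than that of (3), so the two formulations are not interchangeable.

Third, for noise with finite Fisher information and $s\ge16$, we show that the ℓ_{1/2} loss is optimal among all loss functions paired with the ℓ_1-norm, up to a logarithmic factor.

Fourth, we reach the threshold of (2) at $p=1/2$ in polynomial time, given $s$, $\eta$ and the noise density. This is a sparse counterpart of the algorithmic result in [9].

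### B. Outline and Notations

Section II defines the model and the thresholds. Section III treats (2) and (3), Section IV treats arbitrary losses, and Section V gives the algorithm. Section VI concludes. Proofs are in the appendices.

*Notations:* The rows of $\mathbf A$ are $\mathbf a_i^\top$. The operator $H_s$ keeps the $s$ entries of largest magnitude. We fix a failure probability $\zeta\in(0,1)$. Positive constants $c,C$ may change from line to line, and depend only on $p$, $\zeta$, the noise density and, in converse results, $\beta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

## II. Noise Model and Thresholds

The entries of $\mathbf A$ are i.i.d. $\mathcal N(0,1)$, and $0<p\le1$. The noise samples are i.i.d. and independent of $\mathbf A$. Each equals $0$ with probability $\eta\le1/2$, and is otherwise drawn from a fixed density $f$ that is even, Lipschitz and nonincreasing on $[0,\infty)$.

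This class contains Gaussian, Laplacian and symmetric α-stable densities. For Gaussian $f$, the model is the two-term mixture of [1] with vanishing background noise.

Let $\kappa=s\log n/m$. Throughout, $m\le n$, $m$ exceeds a large constant, and $\kappa$ is below a small constant. We call an $s$-sparse signal *flat* if

$$\|\mathbf x\|_2\ge1\quad\text{and}\quad\|\mathbf x\|_1\ge\tfrac12\sqrt s\,\|\mathbf x\|_2 .$$

Define

$$V(t)=1+\int_{\min(t,1)}^1 r^{2p-2}\,dr,\qquad \tau=\kappa^{1/(2-p)},$$

$$\delta_{\rm con}=\sqrt{\kappa V(\tau)},\qquad \delta_{\rm pen}=\sqrt{\kappa V(1/m)} .$$

The thresholds will be $\eta_{\rm con}=\delta_{\rm con}^{2-p}$ and $\eta_{\rm pen}=\delta_{\rm pen}^{2-p}$. Their orders are as follows.

| | $0<p<1/2$ | $p=1/2$ | $1/2<p\le1$ |
|---|---|---|---|
| $\eta_{\rm con}$ | $\kappa^{(1+p)/2}$ | $(\kappa\log(1/\kappa))^{3/4}$ | $\kappa^{1-p/2}$ |
| $\eta_{\rm pen}$ | $(s\log n/m^{2p})^{1-p/2}$ | $(\kappa\log m)^{3/4}$ | $\kappa^{1-p/2}$ |

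The following heuristic explains these quantities. Shrinking $\mathbf x$ by a distance $\delta$ raises the average loss by about $\eta\delta^p+\delta^2$ and frees $\delta\sqrt s$ of ℓ_1-norm. Spending that amount on the residuals larger than $t$ lowers the loss by about $\delta\sqrt{\kappa V(t)}$. Recovery requires the rise to exceed the fall for every $\delta$. The relevant cutoff is $t=\tau$ for (3). For (2) it is $t=1/m$, the size of the smallest nonzero noise sample.

## III. Exact Recovery by the ℓ_p-ℓ_1 Formulations

### A. The Constrained Formulation

*Theorem 1:*

(i) If $\eta\ge C\eta_{\rm con}$, then with probability at least $1-\zeta$, every $s$-sparse $\mathbf x$ is the unique solution of (3) with $\epsilon=\|\mathbf e\|_p$.

(ii) Let $n\ge m^{1+\beta}$ for a fixed $\beta>0$, and let $\mathbf x$ be flat. If $\eta\le c\eta_{\rm con}$, then with probability at least $1-\zeta$, every solution $\hat{\mathbf x}$ of (3), for every $\epsilon\ge\|\mathbf e\|_p$, satisfies $\|\hat{\mathbf x}-\mathbf x\|_2\ge c\delta_{\rm con}$.

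*Proof:* See Appendix B. ■

*Remark:* For $\epsilon<\|\mathbf e\|_p$ the signal is infeasible, so no choice of $\epsilon$ avoids (ii). The number of clean measurements needed is of order $(ms\log n)^{1/2}$ at $p=1$. At $p=1/2$ it is $m^{1/4}(s\log n)^{3/4}$, up to a logarithmic factor.

Part (i) is stable. Suppose the clean measurements receive an arbitrary perturbation $\mathbf e'$ with $\|\mathbf e'\|_p^p\le\eta m\sigma^p$, and $\epsilon=\|\mathbf e+\mathbf e'\|_p$. Appendix B shows that $\|\hat{\mathbf x}-\mathbf x\|_2\le64^{1/p}\sigma$.

### B. The Penalized Formulation

*Theorem 2:*

(i) Let $\mu=K\sqrt{mV(1/m)\log n}$ for a suitable constant $K$. If $\eta\ge C\eta_{\rm pen}$, then with probability at least $1-\zeta$, every $s$-sparse $\mathbf x$ with $\|\mathbf x\|_2^{1-p}\delta_{\rm pen}\le c$ is the unique global minimizer of (2).

(ii) Let $n\ge m^{1+\beta}$ and let $\mathbf x$ be flat. Suppose that $\eta\le c\eta_{\rm pen}$ or $\|\mathbf x\|_2^{1-p}\delta_{\rm pen}\ge C$. Then with probability at least $1-\zeta$, there is no $\mu>0$ for which $\mathbf x$ is a global minimizer of (2).

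*Proof:* See Appendix C. ■

*Remark:* Take $p<1/2$, $\eta=1/2$ and a flat signal of unit norm. Formulation (3) recovers it up to $s\log n\asymp m$, while (2) recovers it only up to $s\log n\asymp m^{2p}$. Between these orders, the whole regularization path of (2) misses the signal. For $p<1$, the theorem also shows that (2), unlike (3), fails on sufficiently strong signals. A qualitative difference between penalized and constrained paths was observed for ℓ_p-regularized least squares in [11].

## IV. A Limit for All Data-Fitting Models

A Lorentzian, trimmed or specially designed loss might be expected to beat the ℓ_{1/2} loss. The next theorem limits any such gain to a logarithmic factor.

*Theorem 3:* Suppose that $\int (f')^2/f<\infty$, $n\ge m^{1+\beta}$, $s\ge16$, and $\mathbf x$ is flat. Let $\mathcal L:\mathbb R^m\to\mathbb R$ be any measurable function chosen independently of $(\mathbf A,\mathbf e)$. If $\eta\le c\kappa^{3/4}$, where $c$ does not depend on $\mathcal L$, then with probability at least $1-\zeta$ there is a $\mathbf z$ with

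$$\|\mathbf z\|_1<\|\mathbf x\|_1\quad\text{and}\quad\mathcal L(\mathbf y-\mathbf A\mathbf z)\le\mathcal L(\mathbf y-\mathbf A\mathbf x).$$

*Proof:* See Appendix D. ■

*Remark:* Consequently $\mathbf x$ solves neither (2) nor (3) with the loss $\mathcal L$, whatever $\mu$ or $\epsilon$ is used. The loss need not be separable or continuous, and it may depend on $f$, $\eta$ and $s$. The obstruction comes from the ℓ_1-norm: exhaustive search over sparse vectors identifies a fixed $\mathbf x$ almost surely from $s+1$ clean measurements.

## V. A Polynomial-Time Algorithm

Let $T=\lceil4\log_2m\rceil$ and $m'=\lfloor m/(2T)\rfloor$. Take disjoint blocks $B_0,\dots,B_{T-1}$ of $m'$ rows each from the second half of the rows. Write $\psi_b(r)=r\mathbf 1\{|r|\le b\}$. The constants $K_1,K_2$ below depend on $f$ and $\zeta$.

1) On the first half of the rows, solve (2) with $p=1$ and $\mu=K_1\sqrt{m\log n}$. Apply $H_s$ to obtain $\mathbf z^0$, and set $d_0=K_2\sqrt\kappa$.

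2) For $k=0,\dots,T-1$, set $d_k=2^{-k}d_0$ and

$$\mathbf z^{k+1}=H_s\Big(\mathbf z^k+\frac1{\eta m'}\sum_{i\in B_k}\psi_{4d_k}(y_i-\mathbf a_i^\top\mathbf z^k)\,\mathbf a_i\Big). \tag{4}$$

3) Minimize $\|\mathbf z\|_1$ subject to $\mathbf a_i^\top\mathbf z=y_i$ for all $i$ with $|y_i-\mathbf a_i^\top\mathbf z^T|\le m^{-3}$.

The cost is two linear programs and $O(\log m)$ thresholded gradient steps. Initialization at $p=1$ is recommended in [1], and its error rate is known [12]. Shrinking residual windows follow the approach of [8], [9].

*Theorem 4:* Fix any $s$-sparse $\mathbf x$. If $\eta\ge C(\kappa\log m)^{3/4}$, the algorithm returns $\mathbf x$ with probability at least $1-\zeta$.

*Proof:* See Appendix E. ■

*Remark:* For $p=1/2$, the algorithm therefore finds the global minimizer of the nonconvex problem (2) under the conditions of Theorem 2(i), with $C$ large enough. We make no such claim for the alternating direction method of [1].

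## VI. Conclusion

For Gaussian sensing and the noise model (1) of Section II, we determined the order of the clean fraction required by both ℓ_p-ℓ_1 formulations. The best exponent is $p=1/2$. Under the conditions of Theorem 3, no other loss paired with the ℓ_1-norm gains more than a logarithmic factor over it. Below $p=1/2$, both formulations deteriorate, the penalized one faster. Sharp constants and structured sensing matrices remain open.

## Appendix A: Preliminary Lemmas

Write $L=\log n$, $l=\log m$ and $q(\delta)=\min\{\delta^2,\delta^p\}$. Let $I=\{i:e_i=0\}$ and let $J$ be its complement. In each proof we intersect finitely many events, whose total failure probability is made at most $\zeta$ by adjusting constants.

Concavity gives, for $r\ne0$,

$$\big||r-v|^p-|r|^p\big|\le\min\{|v|^p,\ |v||r|^{p-1}\}, \tag{5}$$

$$|r|^p-|r-v|^p\ge p|v||r|^{p-1}\quad\text{if $v$ lies between $0$ and $r$}. \tag{6}$$

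On $(0,1]$, $V(t)$ has order $t^{2p-1}$, $1+\log(1/t)$ or $1$ according as $p<1/2$, $p=1/2$ or $p>1/2$. Hence, for $0<t'\le t\le1$,

$$t^{2p-1}\lesssim V(t)\le V(t')\lesssim(t/t')^{2-2p}V(t). \tag{7}$$

We also have

$$\tfrac1m\le\kappa\le\tau\le\delta_{\rm con},\qquad \tau^{1+p}\lesssim\delta_{\rm con}^2,\qquad \eta_{\rm pen}\ge\eta_{\rm con}\gtrsim\kappa^{3/4}\ge m^{-3/4}. \tag{8}$$

We use two known facts about Gaussian matrices.

*Gordon's inequality* [13], [14]. Let $\boldsymbol\xi\in\mathbb R^m$ and $\mathbf g\in\mathbb R^n$ be independent standard Gaussian vectors. For σ-compact $\mathcal S\subset\mathbb R^n\times\mathbb R^m$,

$$P\{\exists\mathbf h:(\mathbf h,\mathbf A\mathbf h)\in\mathcal S\}\le2P\big\{\exists(\mathbf h,\mathbf u)\in\mathcal S:\big\|\mathbf u-\|\mathbf h\|_2\boldsymbol\xi\big\|_2\le\langle\mathbf g,\mathbf h\rangle\big\}. \tag{9}$$

For compact $\mathcal S$, this is the Gaussian min-max theorem applied to $\min_{\mathcal S}\max_{\|\mathbf w\|_2=1}\langle\mathbf w,\mathbf A\mathbf h-\mathbf u\rangle$. The general case follows by increasing unions. See [15] for its use with nonconvex losses.

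*Quotient property* [16, Ch. 11]. If $n\ge2m$, then with probability at least $1-e^{-cm}$, every $\mathbf v\in\mathbb R^m$ equals $\mathbf A\mathbf u$ for some $\mathbf u$ with $\|\mathbf u\|_1\le C\|\mathbf v\|_2/\sqrt{1+\log(n/m)}$. When $n\ge m^{1+\beta}$, this reads

$$\|\mathbf u\|_1\lesssim\|\mathbf v\|_2/\sqrt L. \tag{10}$$

*Lemma 1:* Let $e\sim f$ and $\xi\sim\mathcal N(0,1)$ be independent. Then $G(u):=E(|e-u|^p-|e|^p)\asymp q(|u|)$. Moreover, $X(\delta):=|e-\delta\xi|^p-|e|^p$ satisfies

$$EX(\delta)\asymp q(\delta),\qquad EX(\delta)^2\lesssim\delta^{2p}t+\delta^2V(t)\quad\text{for all }t>0 .$$

For $U\subset\{1,\dots,m\}$, put $D_U(\mathbf u)=\frac1m\sum_{i\in U}(|e_i-u_i|^p-|e_i|^p)$. For $\mathbf h\ne\mathbf0$, put

$$\delta=\|\mathbf h\|_2,\qquad\rho=2\|\mathbf h\|_1\sqrt{L/m},$$

so that $\rho\ge2\delta\sqrt{l/m}$. Let $\delta_0=1/(ml)$.

*Lemma 2:* There is a constant $\delta_1\ge1$ such that, with probability at least $1-\zeta$, the following hold for all $\mathbf h\neq\mathbf 0$.

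(a) If $\eta\ge m^{-3/4}$ and $\rho^2\le\eta\delta^2/64$, then $D_I(\mathbf A\mathbf h)\ge\eta\delta^p/16$.

(b) If $\delta\ge\delta_1$, then $D_J(\mathbf A\mathbf h)\ge c\delta^p-\rho^p$.

(c) If $\delta\ge\delta_0$, then for every $t\in(0,1]$,

$$D_J(\mathbf A\mathbf h)\ge cq(\delta)-C\big[\rho\sqrt{V(t)}+t^{1+p}+l^3\delta^p/m\big].$$

(d) If $\delta<\delta_0$, then $D_J(\mathbf A\mathbf h)\ge cq(\delta)-C\rho\sqrt{V(1/m)}$.

*Lemma 3:* Let $\boldsymbol\xi$ be standard Gaussian and independent of $\mathbf e$. Fix $\delta\in[0,1]$ and set $\mathbf r=\mathbf e+\delta\boldsymbol\xi$.

(a) If $\delta>0$, then with probability at least $1-\zeta$,

$$\tfrac1m(\|\mathbf r\|_p^p-\|\mathbf e\|_p^p)\lesssim\eta\delta^p+\delta^2+\delta\sqrt{V(\delta)/m}.$$

(b) There is a constant $b_0\in(0,1]$ such that, if $\delta\le b_0$ and $0<t\le b_0/2$, then with probability at least $1-C/(mt)$,

$$Q(t):=\frac1m\sum_{i\in J:\ t<|r_i|\le b_0}|r_i|^{2p-2}\asymp V(t).$$

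*Proof of Lemma 1:* The density $f$ is the mixture of the uniform densities on $[-a,a]$ with mixing law $\nu(da)=-2af'(a)\,da$. For one such uniform density and $u>0$,

$$\frac{d}{du}E|e-u|^p=\frac{(a+u)^p-|a-u|^p}{2a}\asymp u\max(a,u)^{p-2}.$$

Since $f'$ is bounded and $p>0$, we have $\int a^{p-2}\nu(da)<\infty$. Hence $G'(u)\asymp u\max(1,u)^{p-2}$. This proves the claims on $G$ and $EX$. For the second moment, use the first bound in (5) when $|e|\le t$ and the second when $|e|>t$. ■

*Proof of Lemma 2:* Condition on $\mathbf e$ and apply (9) to the set of pairs $(\mathbf h,\mathbf u)$ that violate one of the assertions with $\mathbf u$ in place of $\mathbf A\mathbf h$. This set is σ-compact. We have $\|\mathbf g\|_\infty\le2\sqrt L$ with probability at least $1-2/n$. It therefore suffices to prove the assertions, with high probability over $(\mathbf e,\boldsymbol\xi)$, for all

$$\mathbf u=\delta\boldsymbol\xi+\mathbf v,\qquad\|\mathbf v\|_2\le\rho\sqrt m .$$

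We may also assume $\|\boldsymbol\xi\|_\infty\le2\sqrt l$. Put $\mathbf r=\mathbf e-\delta\boldsymbol\xi$ and write $D_J(\mathbf u)=M(\delta)-\Gamma$, where

$$M(\delta)=D_J(\delta\boldsymbol\xi),\qquad\Gamma=\frac1m\sum_{i\in J}(|r_i|^p-|r_i-v_i|^p).$$

*Part (a).* Since $P(|\xi|\ge1/2)>0.6$, with high probability at least $\eta m/2$ indices in $I$ have $|\xi_i|\ge1/2$. At most $16\rho^2m/\delta^2\le\eta m/4$ indices have $|v_i|>\delta/4$. So $|u_i|\ge\delta/4$ for at least $\eta m/4$ indices in $I$.

*Part (b).* For $\delta\ge\delta_1$, each summand of $M(\delta)$ is at least

$$\delta^p\big[|\xi_i|^p-2\min(|e_i|/\delta_1,|\xi_i|)^p\big].$$

The bracket does not depend on $\delta$, and it has positive mean when $\delta_1$ is large. Chebyshev's inequality gives $M(\delta)\ge c\delta^p$ for all $\delta\ge\delta_1$. By (5) and Jensen's inequality, $\Gamma\le\rho^p$.

*Part (c).* We first bound $M$ on $[\delta_0,\delta_1]$. Multiply each summand by $\mathbf 1\{|\xi_i|\le2\sqrt l\}$. By Lemma 1, the resulting variables have mean $\gtrsim q(\delta)$. They are bounded by $2\delta^p\sqrt l$.

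Apply Bernstein's inequality on a grid of spacing $m^{-4/p}$. By (5), moving to the nearest grid point changes $M$ by at most $2\sqrt l\,m^{-4}$. With high probability, for all $\delta\in[\delta_0,\delta_1]$ and $t\in(0,1]$,

$$M(\delta)\ge cq(\delta)-C\Big[\delta^p\sqrt{tl/m}+\delta\sqrt{lV(t)/m}+l^{3/2}\delta^p/m\Big].$$

The second term in the bracket is at most $\rho\sqrt{V(t)}$. If $t\le\delta$, the first term is at most a constant times the second, by (7). If $t>\delta$, the first term is at most $t^{1+p}+l\delta^p/m$. Together with the bound on $M$ from part (b), this shows that $M(\delta)$ obeys the inequality in (c) for all $\delta\ge\delta_0$.

Next we bound $\Gamma$. The sets $\{(e,\xi):e\ne0,\ |e-\delta\xi|\le t\}$ form a class of bounded VC dimension, and each has probability at most $2f(0)t$. The relative VC inequality [17, Thm. 5.1] implies that, with probability at least $1-1/m$, the empirical frequency of every such set is at most twice its probability plus $Cl/m$. Thus

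$$\#\{i\in J:|r_i|\le t\}\lesssim mt\quad\text{for all }\delta\text{ and all }t\ge l/m .$$

Set $t'=\max(t,l/m)$. Summing over dyadic ranges of $|r_i|$ gives

$$\frac1m\sum_{i\in J:\,|r_i|>t'}|r_i|^{2p-2}\lesssim V(t')\le V(t).$$

Bound the summands of $\Gamma$ with $|r_i|\le t'$ by $(t')^p$. For the others, use (5) and Cauchy–Schwarz. This yields

$$\Gamma\lesssim(t')^{1+p}+\rho\sqrt{V(t)} .$$

Finally, $(l/m)^{1+p}\le l^3\delta^p/m$ when $\delta\ge\delta_0$.

*Part (d).* With probability close to one, $\min_{i\in J}|e_i|\ge c/m$. Apply the Markov and Chebyshev inequalities to sums truncated at this level. With probability close to one,

$$\sum_J|e_i|^{2p-2}\lesssim mV(1/m),\qquad\Big|\sum_J\xi_i\,{\rm sign}(e_i)|e_i|^{p-1}\Big|\lesssim\sqrt{mV(1/m)},$$

$$(1-p)\sum_J\xi_i^2|e_i|^{p-2}\lesssim m^{2-p}.$$

For $\delta<\delta_0$ and large $m$, we have $|\delta\xi_i|\le|e_i|/2$ on $J$. Hence (5) gives $\Gamma\lesssim\rho\sqrt{V(1/m)}$, and Taylor's formula gives

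$$-M(\delta)\lesssim\delta\sqrt{V(1/m)/m}+\delta^2m^{1-p}.$$

Since $\delta\le\rho\sqrt m$, $\delta\le1/m$ and $m^{1/2-p}\lesssim\sqrt{V(1/m)}$, both terms are $\lesssim\rho\sqrt{V(1/m)}$. Also $q(\delta)=\delta^2\le\rho$, which proves (d). ■

*Proof of Lemma 3:* For (a), apply Markov's inequality to the sum over $I$. Apply Chebyshev's inequality to the sum over $J$, using Lemma 1 with $t=\delta$ and (7).

For (b), choose $b_0$ with $f(2b_0)\ge f(0)/2$. Given $i\in J$, the density of $r_i$ is $\asymp1$ on $[-b_0,b_0]$, uniformly in $\delta\le b_0$. Hence $EQ(t)\asymp V(t)$, and by (7),

$${\rm Var}\,Q(t)\le t^{2p-2}EQ(t)/m\lesssim V(t)^2/(mt).$$

Chebyshev's inequality completes the proof. ■

## Appendix B: Proof of Theorem 1

*Part (i).* Suppose $\mathbf x+\mathbf h$ solves (3) and $\mathbf h\ne\mathbf0$. Since $\mathbf x$ is feasible, $\|\mathbf x+\mathbf h\|_1\le\|\mathbf x\|_1$. This gives $\|\mathbf h\|_1\le2\sqrt s\,\delta$, that is, $\rho\le4\sqrt\kappa\,\delta$. We claim that

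$$D_J(\mathbf A\mathbf h)\ge-C\eta_{\rm con}\delta^p. \tag{11}$$

By (8), the term $l^3\delta^p/m$ in Lemma 2(c) is $\lesssim\eta_{\rm con}\delta^p$. There are three cases.

If $\delta\ge\delta_1$, Lemma 2(b) gives $D_J\ge0$, because $\kappa$ is small.

If $\delta_{\rm con}\le\delta<\delta_1$, use Lemma 2(c) with $t=\tau$. By (8),

$$\rho\sqrt{V(\tau)}+\tau^{1+p}\lesssim\delta_{\rm con}\delta .$$

The quantity $cq(\delta)-C\delta_{\rm con}\delta$ is nonnegative unless $\delta\lesssim\delta_{\rm con}$. In that case it is at least $-C\delta_{\rm con}^{2-p}\delta^p$.

If $\delta<\delta_{\rm con}$, set $t=\tau\delta/\delta_{\rm con}\le\delta$. By (7) and (8),

$$\rho\sqrt{V(t)}\lesssim\sqrt\kappa\,\delta\,(\delta_{\rm con}/\delta)^{1-p}\sqrt{V(\tau)}=\eta_{\rm con}\delta^p,$$

$$t^{1+p}\lesssim\delta_{\rm con}^2(\delta/\delta_{\rm con})^{1+p}\le\eta_{\rm con}\delta^p .$$

For $\delta\ge\delta_0$, apply Lemma 2(c). For $\delta<\delta_0$, apply Lemma 2(d), noting that $t\le1/m$ and so $V(1/m)\le V(t)$. This proves (11).

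Since $\eta\ge C\eta_{\rm con}$, Lemma 2(a) applies, and

$$D_I(\mathbf A\mathbf h)+D_J(\mathbf A\mathbf h)\ge\eta\delta^p/32>0 .$$

This contradicts the feasibility of $\mathbf x+\mathbf h$.

For the stability remark, note that $|e_i'-u_i|^p-|e_i'|^p\ge|u_i|^p-2|e_i'|^p$. Feasibility then gives $\eta\delta^p/32\le2\eta\sigma^p$.

*Part (ii).* Let $R=\|\mathbf x\|_2$ and $\boldsymbol\xi=\mathbf A\mathbf x/R$. Let $\theta\in(0,1)$ be a small constant. Put $\delta=4C_1\theta\delta_{\rm con}$, with $C_1$ specified below, and $\mathbf r=\mathbf e+\delta\boldsymbol\xi$. Since $m\tau\ge sL\ge l$, Lemma 3(b) gives $Q(\tau)\asymp V(\tau)$, with constants independent of $\delta$.

On the indices counted in $Q(\tau)$, set

$$v_i=\theta\kappa\,{\rm sign}(r_i)|r_i|^{p-1},$$

and set $v_i=0$ elsewhere. As $\tau^{2-p}=\kappa$, we have $|v_i|\le|r_i|$. By (6),

$$\tfrac1m(\|\mathbf r\|_p^p-\|\mathbf r-\mathbf v\|_p^p)\ge p\theta\kappa Q(\tau)\gtrsim\theta\delta_{\rm con}^2. \tag{12}$$

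Also $\|\mathbf v\|_2^2=m\theta^2\kappa^2Q(\tau)\lesssim\theta^2sL\delta_{\rm con}^2$. By (10), $\mathbf v=\mathbf A\mathbf u$ with $\|\mathbf u\|_1\le C_1\theta\sqrt s\,\delta_{\rm con}$, where $C_1$ is independent of $\theta$ and $\delta$.

The vector $\mathbf z=(1-\delta/R)\mathbf x+\mathbf u$ has residual $\mathbf r-\mathbf v$. By flatness,

$$\|\mathbf z\|_1\le\|\mathbf x\|_1-\delta\sqrt s/4 .$$

By Lemma 3(a), (7) and $\tau\le\delta_{\rm con}$,

$$\tfrac1m(\|\mathbf r\|_p^p-\|\mathbf e\|_p^p)\lesssim\delta_{\rm con}^2\Big[\theta^p\frac{\eta}{\eta_{\rm con}}+\theta^2+\frac{C_\theta}{\sqrt{sL}}\Big],$$

where $C_\theta$ depends also on $\theta$. Choose $\theta$ small, then $\eta/\eta_{\rm con}$ small and $m$ large. This increase is then less than the decrease (12), so $\mathbf z$ is feasible for every $\epsilon\ge\|\mathbf e\|_p$. Any solution therefore satisfies

$$\sqrt s\,\|\hat{\mathbf x}-\mathbf x\|_2\ge\|\mathbf x\|_1-\|\hat{\mathbf x}\|_1\ge\delta\sqrt s/4 .\qquad■$$

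## Appendix C: Proof of Theorem 2

Put $\lambda=\mu/m$ and $V_m=V(1/m)$. Problem (2) minimizes

$$F(\mathbf z)=\tfrac1m\|\mathbf A\mathbf z-\mathbf y\|_p^p+\lambda\|\mathbf z\|_1 .$$

*Part (i).* Let $R=\max(1,\|\mathbf x\|_2)$. The hypotheses make $R^{1-p}\delta_{\rm pen}$ small. We have

$$\|\mathbf x+\mathbf h\|_1-\|\mathbf x\|_1\ge\|\mathbf h\|_1-2\sqrt s\min(\delta,R).$$

Moreover, $\lambda\|\mathbf h\|_1=\frac K2\rho\sqrt{V_m}$ and $\lambda\sqrt s=K\delta_{\rm pen}$. Use Lemma 2(c) with $t=1/m$ and Lemma 2(d), and take $K$ large. Then

$$F(\mathbf x+\mathbf h)-F(\mathbf x)\ge D_I(\mathbf A\mathbf h)+cq(\delta)+\tfrac K4\rho\sqrt{V_m}-CS(\delta)-2K\delta_{\rm pen}\min(\delta,R), \tag{13}$$

where $S(\delta)=(l^3\delta^p/m)\mathbf 1\{\delta\ge\delta_0\}$ and $D_I\ge0$. We show that the right side is positive for $\mathbf h\ne\mathbf0$.

If $\delta\ge1$, then $\min(\delta,R)\le R^{1-p}\delta^p$. So $cq(\delta)=c\delta^p$ dominates both negative terms.

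If $\delta<1$ and $\rho^2\le\eta\delta^2/64$, then

$$c\delta^2-2K\delta_{\rm pen}\delta-CS(\delta)\ge-C\eta_{\rm pen}\delta^p .$$

This is outweighed by $D_I\ge\eta\delta^p/16$.

If $\delta<1$ and $\rho^2>\eta\delta^2/64$, the third term of (13) is at least $\frac K{32}\sqrt{\eta V_m}\,\delta$. It exceeds $4K\delta_{\rm pen}\delta$ because $\eta\ge C\kappa$. It also exceeds $2CS(\delta)$, since for $\delta\ge\delta_0$, (7) and (8) give

$$\sqrt{\eta V_m}\,\delta^{1-p}\gtrsim\frac{\sqrt{\eta m}}{ml}\gtrsim\frac{m^{1/8}}{ml}.$$

*Part (ii).* None of the events used below depends on $\lambda$. Suppose $\mathbf x$ minimizes $F$, and let $R=\|\mathbf x\|_2$.

Set $w_i={\rm sign}(e_i)|e_i|^{p-1}$ on $J$ and $w_i=0$ on $I$. By (10), write $\mathbf w=\mathbf A\mathbf u$ with $\|\mathbf u\|_1\lesssim\|\mathbf w\|_2/\sqrt L$. Comparing $\mathbf x$ with $\mathbf x+\gamma\mathbf u$ for small $\gamma>0$ and using (6) gives

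$$\lambda\gtrsim\sqrt L\,\|\mathbf w\|_2/m .$$

Lemma 3(b), with $\delta=0$ and $t=C/m$, together with (7) gives $\|\mathbf w\|_2^2\gtrsim mV_m$. Hence

$$\lambda\sqrt s\ge c_2\delta_{\rm pen}. \tag{14}$$

Comparing $\mathbf x$ with $\mathbf0$ gives

$$\tfrac12\lambda\sqrt sR\le\tfrac1m\|\mathbf A\mathbf x\|_p^p\le2R^p .$$

With (14), this forces $R^{1-p}\delta_{\rm pen}\le4/c_2$, which settles the second alternative.

For the first alternative, we may thus assume $\delta_{\rm pen}\le4/c_2$. Take $\delta=\theta\delta_{\rm pen}$ with a small constant $\theta$, so that $1/m\le\delta\le1$. Compare $\mathbf x$ with $(1-\delta/R)\mathbf x$. By (14) and Lemma 3(a),

$$\delta_{\rm pen}\delta\lesssim\eta\delta^p+\delta^2+\delta_{\rm pen}\delta/\sqrt{sL}.$$

This is false when $\theta$ is small, $\eta/\eta_{\rm pen}$ is small and $m$ is large. ■

## Appendix D: Proof of Theorem 3

We construct competitors of smaller ℓ_1-norm whose residuals are exchangeable with $\mathbf e$.

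*Step 1: Spreading the atom.* Let $a=\eta/(2(1-\eta)f(0))$ and

$$\tilde f(t)=(1-\eta)f\big((|t|-a)_+\big).$$

This is a probability density, and its Fisher information is at most that of $f$. Let $\chi(t)=\max(-a,\min(t,a))$, applied entrywise to vectors. If $\tilde e\sim\tilde f$, then $\tilde e-\chi(\tilde e)$ has the law of a noise sample. We may therefore write $\mathbf e=\tilde{\mathbf e}-\chi(\tilde{\mathbf e})$, where $\tilde{\mathbf e}$ has i.i.d. entries with density $\tilde f$ and is independent of $\mathbf A$.

*Step 2: Resampling.* Let $N=\lceil2/\zeta\rceil$, $R=\|\mathbf x\|_2$ and $\sigma=\theta\sqrt\kappa$, with $\theta$ a small constant. Put $\boldsymbol\xi^0=\mathbf A\mathbf x/R$. Let $\boldsymbol\xi^1,\dots,\boldsymbol\xi^N$ be columns $j_1,\dots,j_N$ of $\mathbf A$ outside the support of $\mathbf x$. These are $N+1$ independent standard Gaussian vectors.

Set $\mathbf w=\tilde{\mathbf e}+\sigma\boldsymbol\xi^0$. Given $w_i=w$, the conditional law $\pi_w$ of $\tilde e_i$ has density proportional to $\tilde f$ with respect to $\mathcal N(w,\sigma^2)$. Define $\tilde e_i^k$ as the image of $w_i+\sigma\xi_i^k$ under the increasing map carrying $\mathcal N(w_i,\sigma^2)$ to $\pi_{w_i}$.

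Given $\mathbf w$, the vectors $\tilde{\mathbf e},\tilde{\mathbf e}^1,\dots,\tilde{\mathbf e}^N$ are i.i.d. Hence $\mathbf e$ and the vectors $\mathbf e^k=\tilde{\mathbf e}^k-\chi(\tilde{\mathbf e}^k)$ are exchangeable, and

$$P\{\mathcal L(\mathbf e)<\mathcal L(\mathbf e^k)\text{ for all }k\}\le1/(N+1). \tag{15}$$

*Step 3: Size of the correction.* Define

$$\mathbf v^k=\mathbf e+\sigma(\boldsymbol\xi^0+\boldsymbol\xi^k)-\mathbf e^k=\big(\mathbf w+\sigma\boldsymbol\xi^k-\tilde{\mathbf e}^k\big)+\big(\chi(\tilde{\mathbf e}^k)-\chi(\tilde{\mathbf e})\big).$$

The increasing map is optimal for the quadratic Wasserstein distance $W_2$. The Gaussian transportation inequality [18] and logarithmic Sobolev inequality [19] together give

$$W_2^2\big(\pi_w,\mathcal N(w,\sigma^2)\big)\le\sigma^4\int(\tilde f'/\tilde f)^2\,d\pi_w .$$

Averaging over $w$, each entry of the first part of $\mathbf v^k$ has second moment at most $\sigma^4\int(f')^2/f$.

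For the second part, the identity $\int|\chi(t+u)-\chi(t)|\,dt=2a|u|$ gives

$$E|\chi(w_i)-\chi(\tilde e_i)|\le2af(0)\sigma .$$

The pairs $(\tilde e_i^k,w_i)$ and $(\tilde e_i,w_i)$ have the same law, and $|\chi|\le a$. Hence

$$E\big(\chi(\tilde e_i^k)-\chi(\tilde e_i)\big)^2\le8a^2f(0)\sigma\lesssim\eta^2\sigma .$$

By Markov's inequality, with probability at least $1-\zeta/4$,

$$\|\mathbf v^k\|_2\lesssim\sqrt m\,(\sigma^2+\eta\sqrt\sigma)\quad\text{for all }k\le N .$$

*Step 4: The competitors.* By (10), write $\mathbf v^k=\mathbf A\mathbf u^k$. Let $\mathbf 1_j$ be the $j$th coordinate vector, and set

$$\mathbf z^k=(1-\sigma/R)\mathbf x-\sigma\mathbf 1_{j_k}+\mathbf u^k .$$

Then $\mathbf y-\mathbf A\mathbf z^k=\mathbf e^k$. By flatness and $s\ge16$,

$$\|\mathbf z^k\|_1-\|\mathbf x\|_1\le\sigma\sqrt s\Big[-\frac14+C\theta+\frac{C\eta}{\sqrt\theta\,\kappa^{3/4}}\Big].$$

This is negative when $\theta$ and then $\eta/\kappa^{3/4}$ are small. By (15), with probability at least $1-\zeta$ one of the $\mathbf z^k$ has both required properties. ■

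## Appendix E: Proof of Theorem 4

Let $U$ be the union of the supports of $\mathbf x$ and $H_s(\mathbf z)$. Since $H_s(\mathbf z)$ is a best $s$-sparse approximation of $\mathbf z_U$,

$$\|H_s(\mathbf z)-\mathbf x\|_2\le2\|(\mathbf z-\mathbf x)_U\|_2,\qquad|U|\le2s. \tag{16}$$

*Step 1.* Apply (13) with $p=1$ to the first half of the rows. Its derivation does not use a lower bound on $\eta$ or an upper bound on $R$. Using $D_I\ge0$ and $\min(\delta,R)\le\delta$, the error of any minimizer satisfies $q(\delta)\lesssim\sqrt\kappa\,\delta$. Hence $\delta\lesssim\sqrt\kappa$. By (16), $\|\mathbf z^0-\mathbf x\|_2\le d_0\le1$ for a suitable $K_2$.

*Step 2.* We show by induction that $\|\mathbf z^k-\mathbf x\|_2\le d_k$. Condition on the rows already used. Put $\mathbf h=\mathbf x-\mathbf z^k$ and $b=4d_k$. A new row $\mathbf a$ has residual $r=\mathbf a^\top\mathbf h+e$.

By rotational invariance, $E[\psi_b(r)\mathbf a]=\alpha\mathbf h$ for a scalar $\alpha$. If $\mathbf h=\mathbf0$, the mean is zero and we take $\alpha=\eta$. Otherwise, clean rows contribute

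$$\eta\,E\big[\xi^2\mathbf 1\{|\xi|\le b/\|\mathbf h\|_2\}\big]\in[0.995\eta,\ \eta]$$

to $\alpha$. For noisy rows, $\psi_b$ is odd and $f$ is even and Lipschitz, so

$$\Big|\int\psi_b(r)f(r-u)\,dr\Big|=\Big|\int\psi_b(r)\big(f(r-u)-f(r)\big)\,dr\Big|\lesssim b^2|u| .$$

Their contribution to $\alpha$ is thus $O(b^2)=O(\kappa)$ in absolute value. Since $\eta\ge C\kappa$, we get $|\alpha/\eta-1|\le0.01$.

Given $\mathbf a$, we have $P(|r|\le b)\le\eta+2f(0)b$. Hence, for every coordinate $j$ and every integer $d\ge2$,

$$E|\psi_b(r)a_j|^d\le b^d(\eta+2f(0)b)E|\xi|^d .$$

By Bernstein's inequality, with probability at least $1-2/n$, all coordinates of the block average of $\psi_b(r_i)\mathbf a_i$ are within

$$Cb\big[\sqrt{(\eta+b)L/m'}+L/m'\big]$$

of their means. Now $sL/m'\lesssim\kappa l$ and $b\lesssim\sqrt\kappa$. Thus (4) and (16) give

$$\|\mathbf z^{k+1}-\mathbf x\|_2\le d_k\Big[0.02+C\,\frac{\sqrt{(\eta+\sqrt\kappa)\kappa l}+\kappa l}{\eta}\Big].$$

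This is at most $d_k/2$ when $\eta\ge C(\kappa l)^{3/4}$ with $C$ large. The total failure probability over all iterations is at most $2T/n$.

*Step 3.* We now have $\|\mathbf z^T-\mathbf x\|_1\le\sqrt{2s}\,m^{-4}$. With high probability, $\max|A_{ij}|\le3\sqrt L$ and every nonzero $|e_i|$ exceeds $2m^{-3}$. Since $sL\le m$, it follows that $\|\mathbf A(\mathbf z^T-\mathbf x)\|_\infty\le m^{-3}$. The selected rows are therefore exactly those in $I$.

The set $I$ is independent of $\mathbf A$, and with high probability $|I|\ge\eta m/2\ge Cs\log n$. The corresponding normalized Gaussian submatrix then has RIP constant $\delta_{2s}<\sqrt2-1$ with high probability [16, Ch. 9]. By [2], the final linear program returns $\mathbf x$. ■
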